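# A Pisot Obstruction to Congruence-based Learning of Linear Recurrent Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Congruence-based learning of probabilistic automata is guaranteed to terminate when the chosen equivalence on next-symbol distributions has a finite quotient. We study whether such a choice exists for language models made of a stable, invertible, controllable linear recurrence with a real $N\times N$ matrix $A$, followed by a continuous readout. We allow every equivalence that is determined by finitely many closed sets, as quantization, ranking and top-$r$ are, provided it robustly separates two limit states. If $|\det A|>2^{-1/(3N)}$, all these quotients are infinite, with no exceptional weights. For $N=1$ the optimal bound is $0.7548\ldots$, the inverse of the smallest Pisot number. For the larger class of *thick* recurrences, some readout and some such equivalence give a finite quotient if and only if the recurrence satisfies a Pisot condition.

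**Keywords:** Active learning. Linear recurrent language models. PDFA. Pisot numbers.

## 1. Introduction

This paper asks when a neural language model has a finite-state abstraction for an active learner to find. The question matters for verification, where an automaton is meant to stand in for the network on every input.

Mayr et al. (2023) associate a congruence on strings with each equivalence $\mathcal S$ on next-symbol distributions. Their algorithm learns the quotient as a probabilistic deterministic finite automaton (PDFA), and they prove that it terminates when the quotient is finite. Since $\mathcal S$ is a free parameter, one may hope that a coarse enough choice makes this guarantee apply. For one linear neuron compared with a threshold, finiteness is known to depend on the arithmetic of the weights (Rabin (1963); Šíma and Savický (2018)). We know of no comparable result that covers all real weights in higher dimension together with nonlinear readouts.

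We treat stable, invertible, controllable linear recurrences with continuous readouts. The equivalences considered are *tame* and *visible*: they are determined by finitely many closed sets, and they robustly separate two limit states (Sec. 2). There are three contributions.

1. For *thick* recurrences, whose limit set splits into three connected summands with interior, a finite quotient exists for some readout and some such $\mathcal S$ exactly when a Pisot condition holds (Sec. 3).
2. If $|\det A|>2^{-1/(3N)}$, no readout and no such $\mathcal S$ gives a finite quotient (Sec. 4.1).
3. For one neuron, the largest $|A|$ that allows such a finite quotient is the inverse of the real root of $x^3-x-1$ (Sec. 4.2).

The negative results persist if the automaton is allowed to err on class boundaries. Hence they also force the quotients of finite-precision implementations to grow without bound (Sec. 4.3). Sec. 5 discusses earlier work.

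## 2. Language models

Let $\Sigma$ be a finite alphabet with at least two symbols, and let $\Delta$ be the simplex of distributions on $\Sigma\cup\{\$\}$. A *language model* is a function $\mathcal L:\Sigma^*\to\Delta$. Following Mayr et al. (2023), an equivalence $\mathcal S$ on $\Delta$ defines

$$u\equiv_{\mathcal S}u'\iff \forall v\in\Sigma^*.\ \mathcal L(uv)=_{\mathcal S}\mathcal L(u'v).$$

The model is *$\mathcal S$-regular* if $\equiv_{\mathcal S}$ has finitely many classes. Equivalently, some PDFA agrees with $\mathcal L$ modulo $\mathcal S$ on all strings (Carrasco et al. (2024)).

Sums of sets are Minkowski sums, and for a positive integer $k$ we write $kX\triangleq X+\dots+X$. A set is *$\eta$-separated* if its distinct points are at distance at least $\eta$, and *uniformly discrete* if this holds for some $\eta>0$. It is *relatively dense* if every point of the space is within a fixed distance of it. For real $x$, $\|x\|$ is the distance from $x$ to $\mathbb Z$.

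### 2.1. Linear recurrent models

A *recurrence* consists of an invertible real $N\times N$ matrix $A$ of spectral radius less than one, input vectors $b_\sigma\in\mathbb R^N$, and an initial state $h_\lambda$, where $\lambda$ is the empty string. With a continuous *readout* $g:\mathbb R^N\to\Delta$, it defines

$$h_{u\sigma}\triangleq Ah_u+b_\sigma,\qquad \mathcal L(u)\triangleq g(h_u).$$

For example, $g$ may be a multilayer perceptron followed by softmax. After translating the state space, we may assume that one input vector is zero. Put $D\triangleq\{b_\sigma\mid\sigma\in\Sigma\}$. Throughout, recurrences are *controllable*: the vectors $A^ib$, for $i\ge0$ and $b\in D$, span $\mathbb R^N$.

Reading a string $v$ applies an affine map $\varphi_v(y)=A^{|v|}y+t_v$. As $v$ ranges over $\Sigma^n$, $t_v$ ranges over $\sum_{i<n}A^iD$. The states $h_u$ form a bounded set, and every point of the compact *limit set*

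$$K\triangleq\sum_{i\ge0}A^iD$$

is a limit of states.

### 2.2. Tame and visible equivalences

We call $\mathcal S$ *tame* if there are closed sets $C_1,\dots,C_s\subseteq\Delta$ such that distributions belonging to exactly the same $C_i$ are equivalent. All the equivalences used in the experiments of Mayr et al. (2023) are tame. Quantization $=_\kappa$ uses the sets $\{\rho(\sigma)\ge j/\kappa\}$, $\mathit{rank}_r$ and $\mathit{top}_r$ use the sets $\{\rho(\sigma)\ge\rho(\sigma')\}$, and the TATA equivalence uses one half-space.

Let $\chi(y)$ be the class of $g(y)$, and let $\Omega$ be the open set of points at which $\chi$ is locally constant. If $\mathcal S$ is tame, then $\Omega$ is dense, because each closed set $g^{-1}(C_i)$ has nowhere dense boundary.

We call $\mathcal S$ *visible* if $\chi$ takes at least two values on $K\cap\Omega$. For instance, $\mathit{top}_1$ is visible as soon as two limit states have different unique most likely symbols. Visibility excludes trivial abstractions, such as the equivalence with a single class.

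We call $\mathcal L$ *weakly $\mathcal S$-regular* if some PDFA agrees with it modulo $\mathcal S$ on every $u$ with $h_u\in\Omega$. Every $\mathcal S$-regular model is weakly $\mathcal S$-regular.

### 2.3. Thick and Pisot recurrences

Given a partition $J_1,\dots,J_r$ of $\{0,\dots,m-1\}$, put

$$M\triangleq A^m,\qquad D_j\triangleq\sum_{i\in J_j}A^iD,\qquad H_j^n\triangleq\sum_{t<n}M^tD_j,\qquad K_j\triangleq\sum_{t\ge0}M^tD_j.$$

Then $K=K_1+\dots+K_r$ and $K_j=H_j^n+M^nK_j$. The partition is an *$r$-splitting* if every $K_j$ is connected and has nonempty interior. Replacing $m$ by a multiple and repeating the partition periodically leaves the $K_j$ unchanged. A recurrence is *thick* if it has a 3-splitting.

A recurrence is *Pisot* if some nonzero $\xi\in\mathbb R^N$ satisfies

$$\sum_{i\ge1}\big\|\langle\xi,A^{-i}b\rangle\big\|<\infty\qquad\text{for all }b\in D.\tag{1}$$

Recall that a *Pisot number* is a real algebraic integer greater than one whose other conjugates lie in the open unit disc. The smallest is the real root $\theta_0=1.3247\ldots$ of $x^3-x-1$ (Siegel (1944)).

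To illustrate, let $N=1$ and $A=a$. By the classical theorem of Pisot (1938), the recurrence is Pisot exactly when $1/|a|$ is a Pisot number and the ratios of the nonzero inputs lie in $\mathbb Q(a)$. With $D=\{0,\dots,k-1\}$, it is thick whenever $k|a|^3\ge1$, since the three residue classes modulo 3 then give intervals.

| $a$ | $k$ | Thick | Pisot | Finite quotient for some $g$ and tame visible $\mathcal S$ |
|---|---|---|---|---|
| $2/5$ | 2 | no | no | yes |
| $2/3$ | 4 | yes | no | no |
| $(\sqrt5-1)/2$ | 5 | yes | yes | yes |

Table 1: One-neuron recurrences with $h_\lambda=0$.

In the first row of Tab. 1, comparing the state with $5/6$ reveals the last symbol. Thus some hypothesis like thickness is necessary. The other rows follow from Theorem 3.1.

## 3. Finite quotients

Let $Y$ be the set of finite sums $\sum_{i\ge1}A^{-i}(d_i-d_i')$ with $d_i,d_i'\in D$. It satisfies $Y=-Y$ and $A^{-1}Y\subseteq Y$. We show that a finite automaton forces a projection of $Y$ to be discrete, and then derive (1) from discreteness.

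In Secs. 3.1 and 3.2 we assume that $\mathcal S$ is tame and visible, that $\mathcal L$ is weakly $\mathcal S$-regular, and that an $r$-splitting with $r\ge2$ is given.

### 3.1. From automata to patterns

**Proposition 3.1** *There is an open set $R$ such that both $R$ and the complement of its closure meet $K$, and there are only finitely many different sets*

$$P_v\triangleq\varphi_v^{-1}(R)\cap\operatorname{int}K,\qquad v\in\Sigma^*.$$

**Proof** Fix a class $c$ taken on $K\cap\Omega$. Put $\Omega_c\triangleq\Omega\cap\chi^{-1}(c)$ and $R\triangleq\operatorname{int}\overline{\Omega_c}$. The set $\Omega\setminus\Omega_c$ is open and misses $\overline R$, so visibility gives the first claim.

Take a PDFA witnessing weak regularity. Strings induce finitely many maps on its states. Suppose that $v$ and $v'$ induce the same map. The open set

$$\Omega'\triangleq\operatorname{int}K\cap\varphi_v^{-1}(\Omega)\cap\varphi_{v'}^{-1}(\Omega)$$

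is dense in $\operatorname{int}K$. On $\Omega'$, the functions $\chi\circ\varphi_v$ and $\chi\circ\varphi_{v'}$ are locally constant and agree at every state $h_u$. Hence they agree on all of $\Omega'$. Since

$$P_v=\operatorname{int}K\cap\operatorname{int}\overline{\Omega'\cap\varphi_v^{-1}(\Omega_c)},$$

and likewise for $v'$, we get $P_v=P_{v'}$. □

We call $P_v$ the *pattern* of $\varphi_v$. Write $K_{-j}\triangleq\sum_{k\ne j}K_k$ and $H^n_{-j}\triangleq\sum_{k\ne j}H_k^n$, and put $O\triangleq\sum_j\operatorname{int}K_j$.

**Proposition 3.2** *For every $j$, $O=\operatorname{int}K_j+K_{-j}$. Moreover, $O$ meets $\partial R$.*

**Proof** The identity $K_j=H_j^n+M^nK_j$ shows that $\operatorname{int}K_j$ is dense in $K_j$. For open $U$ and any $X$ we have $U+X=U+\overline X$, which proves the first claim. Also, $O$ is dense in $K$, so it meets both $R$ and its complement.

It remains to show that $O$ is connected. It is the union of the connected sets $y+K_{-1}$ over $y\in\operatorname{int}K_1$. Since $K_{-1}$ has interior, there is $\varepsilon>0$ such that two of these sets meet whenever $|y-y'|<\varepsilon$. Any two points of $\operatorname{int}K_1$ are joined by a chain of such steps, because this set is dense in the connected set $K_1$. □

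Say that a set is *flat along* a subspace $V$ on an open convex set $B$ if, for all $y,y'\in B$ with $y-y'\in V$, it contains both points or neither. Flatness along $V$ and $V'$ implies flatness along $V+V'$: follow the segment from $y$ to $y'$ by a fine zigzag inside $B$.

Choose a point $z\in O\cap\partial R$, an open ball $B\subseteq O$ centred at $z$, and a subspace $V$ along which $R$ is flat on $B$. Make these choices so that $\dim V$ is as large as possible. Since $z\in\partial R$, we have $V\ne\mathbb R^N$. Maximality gives:

> **(∗)** If $R$ is flat along $V'$ on an open convex subset of $B$ that meets $\partial R$, then $V'\subseteq V$.

Let $\operatorname{pr}$ be the orthogonal projection onto $V^\perp$.

### 3.2. From patterns to separated sets

Fix $r_0>0$ such that each $K_{-j}$ contains a ball of radius $r_0$. A *map of level $n$* is a map $\varphi_v$ with $|v|=mn$. It is *local* if $\varphi_v(K)\subseteq B$. It is *centred* if it is local and $K$ contains the open ball of radius $r_0$ around $\varphi_v^{-1}(z)$.

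The next proposition says that the positions in one part of the splitting can steer the state to $z$, whatever is written at all but finitely many of the other positions.

**Proposition 3.3 (Steering)** *For each $j$ there are $n_0$ and $x^*\in H_{-j}^{n_0}$ with the following property. For every $n$ and $x\in H_{-j}^n$, there is $y\in H_j^{n_0+n}$ such that*

$$\psi_{x'}(w)\triangleq x^*+M^{n_0}x'+y+M^{n_0+n}w$$

*is a local map of level $n_0+n$ for every $x'\in H_{-j}^n$, and $\psi_x$ is centred.*

**Proof** Write $z=k+k'$ with $k\in\operatorname{int}K_j$ and $k'\in K_{-j}$. Choose $n_0$ so that the diameter of $M^{n_0}K$ is smaller than both the radius of $B$ and the distance from $k$ to the complement of $K_j$. Choose $x^*\in H_{-j}^{n_0}$ with $k'\in x^*+M^{n_0}K_{-j}$.

Let $e$ be the centre of a ball of radius $r_0$ in $K_{-j}$. The point $x^*+M^{n_0}(x+M^ne)$ also lies in $x^*+M^{n_0}K_{-j}$. Subtracting it from $z$ therefore gives a point of $K_j$. Write that point as $y+M^{n_0+n}k''$, with $y\in H_j^{n_0+n}$ and $k''\in K_j$. Then $\psi_x(e+k'')=z$, and the ball of radius $r_0$ around $e+k''$ lies in $K$.

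The translation part of each $\psi_{x'}$ lies in $H_{-j}^{n_0+n}+H_j^{n_0+n}$, so it is a map of level $n_0+n$. All the sets $\psi_{x'}(K)$ lie in $x^*+y+M^{n_0}K$. This set contains $z$, and hence lies in $B$. □

**Proposition 3.4 (Rigidity)** *After replacing $m$ by a multiple if necessary, $MV=V$. There is then $\eta>0$ with the following property. If $\varphi$ is centred and $\varphi'=\varphi(\cdot+\delta)$ is a local map of the same level, then $\operatorname{pr}\delta=0$ or $|\operatorname{pr}\delta|\ge\eta$.*

**Proof** By Prop. 3.3, centred maps exist at all large levels. Two of them, $\varphi$ and $\varphi'$, have levels $n\ne n'$ and the same pattern $P$. Since $\varphi'$ is local, $P$ is flat along $M^{-n'}V$ on every open ball in $K$. Apply $\varphi$ to such a ball around $\varphi^{-1}(z)$. By (∗), $M^{n-n'}V\subseteq V$. This proves the first claim.

Suppose the second claim fails. There are then pairs $\varphi_k,\varphi_k'$ whose projected shifts $e_k\triangleq\operatorname{pr}\delta_k$ are distinct and tend to zero. Passing to a subsequence, we may assume that their patterns are fixed sets $P,P'$ and that $\varphi_k^{-1}(z)\to w$. The open ball of radius $r_0$ around $w$ lies in $K$, and $w\in\partial P$.

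Let $|y-w|<r_0/2$ and let $k$ be large. The points $\varphi_k'(y)$ and $\varphi_k(y+e_k)$ lie in $B$ and differ by an element of $V$. Hence

$$y\in P'\iff y+e_k\in P.$$

Put $f_k\triangleq e_k-e_{k+1}\ne0$, and let $B'$ be the open ball of radius $r_0/4$ around $w$. For large $k$ and all $y\in B'$,

$$y\in P\iff y+f_k\in P.\tag{2}$$

Along a subsequence, $f_k/|f_k|$ tends to a unit vector $f\in V^\perp$. Suppose that $y\in P\cap B'$ and $y+sf\in B'$. Choose integers $q_k$ with $q_kf_k\to sf$. Since $P$ is open, $y+sf-q_kf_k\in P\cap B'$ for large $k$. Repeated use of (2) inside the convex set $B'$ gives $y+sf\in P$.

Thus $P$ is flat along $\mathbb Rf$ on $B'$. Apply one of the maps $\varphi_k$, say of level $n$. By (∗), $M^nf\in V$. Therefore $f\in V$, a contradiction. □

**Corollary 3.1** *For all $j$ and $n$, the set $\operatorname{pr}(M^{-n}H_{-j}^n)$ is $\eta$-separated.*

**Proof** The maps of Prop. 3.3 satisfy $\psi_{x'}=\psi_x(\cdot+M^{-n}(x'-x))$. Apply Prop. 3.4. □

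### 3.3. From separated sets to the Pisot condition

Corollary 3.1 always omits one part of the splitting. To control all parts together, we use two published results.

*Plünnecke–Ruzsa inequality* (see Petridis (2012)). If $X$ and $U$ are finite nonempty subsets of an abelian group and $\#(X+U)\le C\,\#X$, then $\#(kU-lU)\le C^{k+l}\,\#X$ for all integers $k,l\ge0$.

*Meyer's theorem* (Meyer (1972); Lagarias (1996); see Moody (1997)). Let $Z\subseteq\mathbb R^d$, $d\ge1$, be relatively dense, with $Z-Z$ uniformly discrete. For every $\varepsilon>0$ there is $\xi\ne0$ such that $\|\langle\xi,y\rangle\|\le\varepsilon$ for all $y\in Z$.

**Proposition 3.5 (Necessity)** *If the recurrence is thick, $\mathcal S$ is tame and visible, and $\mathcal L$ is weakly $\mathcal S$-regular, then the recurrence is Pisot.*

**Proof** Apply the preceding results to a 3-splitting. Let $\bar M$ be the map on $V^\perp$ defined by $\bar M\operatorname{pr}=\operatorname{pr}M$. For a given $n$, put

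$$X_j\triangleq\operatorname{pr}(M^{-n}H_j^n),\qquad \nu\triangleq|\det\bar M|^{-n}.$$

All constants below are independent of $n$.

We have $X_j+\operatorname{pr}K_j=\bar M^{-n}\operatorname{pr}K_j$, and $\operatorname{pr}K_j$ has positive volume. Thus $\#X_j\ge\nu$. For $j\ne k$, Corollary 3.1 shows that the open balls of radius $\eta/2$ around the points of $X_j+X_k$ are disjoint. Their images under $\bar M^n$ lie in a fixed bounded set. Thus $\#(X_j+X_k)=O(\nu)$. Since $0\in X_k$, each $X_j$ is also $\eta$-separated and has size $O(\nu)$.

The Plünnecke–Ruzsa inequality for $X_2+X_1$ gives $\#(2X_1)=O(\nu)$. With $U\triangleq X_1\cup X_2\cup X_3$, we therefore have $\#(X_1+U)=O(\#X_1)$. A second application gives

$$\#(13U-12U)=O(\nu).\tag{3}$$

Let $T$ be a finite subset of $\operatorname{pr}(4Y)$ in the open unit ball. Since

$$X_1+X_2+X_3=\operatorname{pr}\sum_{i=1}^{mn}A^{-i}D,$$

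we have $T\subseteq12U-12U$ for large $n$. The $\eta$-separated set $X_1$ has a 2-separated subset of size at least $c\nu$, for a constant $c>0$. The translates of $T$ by this subset are disjoint and lie in $13U-12U$. By (3), $\#T$ is bounded independently of $T$.

It follows that zero is isolated in $\operatorname{pr}(4Y)$, so $\operatorname{pr}Y-\operatorname{pr}Y$ is uniformly discrete. Also, $K-K$ is a neighbourhood of zero and $A^{-n}(K-K)\subseteq Y+(K-K)$ for every $n$. Hence $\operatorname{pr}Y$ is relatively dense. Meyer's theorem gives a nonzero $\xi\in V^\perp$ with $\|\langle\xi,y\rangle\|\le1/10$ on $Y$.

Fix $b\in D$ and put $s_n\triangleq\sum_{i=1}^n\|\langle\xi,A^{-i}b\rangle\|$. For suitable signs, $s_n$ is congruent modulo one to $\langle\xi,\sum_{i\le n}\pm A^{-i}b\rangle$. Thus $\|s_n\|\le1/10$ for every $n$. The sequence starts at zero and increases by at most $1/10$ at each step, so it never exceeds $1/10$. This proves (1). □

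### 3.4. Constructing a finite quotient

The converse does not require thickness.

**Proposition 3.6 (Sufficiency)** *Suppose the recurrence is Pisot.*

1. *There is a proper $A$-invariant subspace $V$ such that $\operatorname{pr}(\ell Y)$ is uniformly discrete for every $\ell$, and relatively dense in $V^\perp$ for some $\ell$.*
2. *There is a continuous readout for which $=_2$ is visible and $\mathcal L$ is $=_2$-regular.*

**Proof** (1) The vectors satisfying (1) are preserved by the transpose of $A^{-1}$. Their orthogonal complement $V$ is therefore proper and $A$-invariant. Choose among them a basis $\xi_1,\dots,\xi_d$ of $V^\perp$, and put $|y|_*\triangleq\max_j|\langle\xi_j,y\rangle|$. Choose $\L\ge1$ with $|A^{-1}y|_*\le\L|y|_*$, and let $\varepsilon\triangleq1/(2\L)$.

For large $s$, every $y\in Y'\triangleq A^{-s}(2\ell Y)$ satisfies $\|\langle\xi_j,y\rangle\|\le\varepsilon$ for all $j$. Also, $A^{-1}Y'\subseteq Y'$. If $y\in Y'$ had $0<|y|_*\le\varepsilon$, some iterate $A^{-i}y$ would have $|\cdot|_*$ in $(\varepsilon,1/2]$. This is impossible. Hence zero is isolated in $\operatorname{pr}(2\ell Y)$, and $\operatorname{pr}(\ell Y)$ is uniformly discrete.

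The set $D'\triangleq\sum_{i<N}A^iD$ contains a basis, which generates a lattice $\Gamma$. Take a closed ball $B_0$ around zero so large that $\Gamma+A^NB_0=\mathbb R^N$. Then $B_0\subseteq F+A^NB_0$ for a finite $F\subseteq\Gamma$, and $F\subseteq\ell(D'-D')$ for some $\ell$. Iterating gives

$$B_0\subseteq K^*\triangleq\ell(K-K).$$

Since $A^{-n}K^*\subseteq\ell Y+K^*$ for every $n$, the set $\ell Y$ is relatively dense.

(2) Put $T\triangleq V+A^sK^*$. This is a closed neighbourhood of $0\in K$. For large $s$ it misses a point of $K$, because $K\not\subseteq V$. Define

$$g(y)(\$)\triangleq\frac1{1+\exp(\operatorname{dist}(y,T))},$$

and divide the remaining probability equally among the symbols of $\Sigma$. These other probabilities are less than $1/2$. Hence the $=_2$-class records precisely whether $y\in T$, and $=_2$ is visible.

For $|v|\ge s$, the set $\varphi_v^{-1}(T)$ is a union of sets $V+\delta+K^*$ with $\delta\in(\ell+1)Y$. By (1), only finitely many such sets meet the bounded set of states. There are therefore finitely many different predicates $u\mapsto[h_{uv}\in T]$ as $v$ varies. They determine $\equiv_{\mathcal S}$, which consequently has finite index. □

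**Theorem 3.1 (Characterization)** *For a thick recurrence, the following are equivalent:*

1. *$\mathcal L$ is $\mathcal S$-regular for some continuous readout and some tame visible $\mathcal S$.*
2. *$\mathcal L$ is weakly $\mathcal S$-regular for some continuous readout and some tame visible $\mathcal S$.*
3. *The recurrence is Pisot.*

**Proof** Combine Prop. 3.5 and Prop. 3.6. □

## 4. Slowly forgetting models

We now show that the Pisot exceptions disappear when the recurrence forgets slowly enough.

### 4.1. Arbitrary dimension

We use the criterion of Hata (1985): the attractor of a finite family of contractions of $\mathbb R^N$ is path-connected if the intersection graph of its first-level pieces is connected. The next proof adapts Hare and Sidorov (2015).

**Proposition 4.1** *If $|\det A|>2^{-1/(3N)}$, the recurrence is thick.*

**Proof** Let $m=3N$ and split $\{0,\dots,m-1\}$ into three consecutive blocks of length $N$. Then $|\det M|>1/2$. Use a norm in which $M$ is a contraction.

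For $b\in D$, let $C_b\triangleq\sum_{t\ge0}M^t\{0,b\}$. Suppose that $MC_b$ and $b+MC_b$ are disjoint. For a sufficiently small closed neighbourhood $C'$ of $C_b$ in this norm, $MC'$ and $b+MC'$ are disjoint subsets of $C'$. Comparing volumes gives $2|\det M|\le1$, a contradiction.

Thus, for $C\triangleq\sum_{t\ge0}M^tD$, every piece $b+MC$ meets $MC$. By Hata's criterion, $C$ is path-connected. So are $K_1=\sum_{i<N}A^iC$, $K_2=A^NK_1$ and $K_3=A^{2N}K_1$.

We next choose $d_0,\dots,d_{N-1}\in D$ so that the vectors $A^id_i$ form a basis. Suppose the first $s$ of them form a basis of a proper invariant subspace $W$, starting with $s=0$. By controllability, some $b\in D$ lies outside $W$. If its cyclic subspace modulo $W$ has dimension $s'$, then $A^sb,\dots,A^{s+s'-1}b$ is a basis of that subspace, because $A$ is invertible. Take $d_i=b$ for these indices and repeat.

Choose paths $\gamma_i:[0,1]\to A^iC$ from $0$ to $A^id_i$. Extend them to $\mathbb R$ by $\gamma_i(t+1)=\gamma_i(t)+A^id_i$. The continuous map $(t_i)\mapsto\sum_i\gamma_i(t_i)$ stays at bounded distance from a linear bijection. By Brouwer's fixed point theorem it is onto. Hence countably many translates of $K_1$ cover $\mathbb R^N$, and Baire's theorem gives $K_1$ nonempty interior. □

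**Proposition 4.2** *If the recurrence is Pisot, $A^{-1}$ has an eigenvalue $\theta$ that is an algebraic integer, and every conjugate of $\theta$ either is an eigenvalue of $A^{-1}$ or lies in the open unit disc.*

**Proof** Take $V$ and $\ell$ from Prop. 3.6(1). By relative density, every point of $\operatorname{pr}(\ell Y)$ is joined to zero by a chain in this set with bounded steps. Only finitely many such steps exist, since $\operatorname{pr}(2\ell Y)$ is uniformly discrete. Thus $\operatorname{pr}Y$ generates a finitely generated group. The map induced by $A^{-1}$ preserves this group, and so satisfies a monic integer polynomial $F$ on it.

Choose $\xi$ as in (1) and $b\in D$ such that $x_i\triangleq\langle\xi,A^{-i}b\rangle$ is not identically zero. This sequence satisfies the recurrence with characteristic polynomial $F$. Write $x_i=n_i+e_i$, with $n_i\in\mathbb Z$ and $e_i\to0$. Applying the recurrence to $(n_i)$ gives integers tending to zero. Hence $(n_i)$ and $(e_i)$ eventually satisfy it too.

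The characteristic roots of $(x_i)$ are eigenvalues of $A^{-1}$, so they lie outside the closed unit disc. Those of $(e_i)$ lie in the open disc, since $e_i\to0$. Together they are the roots of the eventual minimal recurrence of $(n_i)$. That recurrence has rational coefficients, and its polynomial divides $F$. Any characteristic root of $(x_i)$ is therefore a suitable $\theta$. □

The *Mahler measure* $\mu(\theta)$ of an algebraic integer is the product of the moduli of its conjugates outside the unit circle. For a nonzero algebraic integer $\theta$ of degree $d$, we use two bounds:

- If its conjugates are not closed under inversion, then $\mu(\theta)\ge\theta_0$ (Smyth (1971)).
- If $d\ge2$ and $\theta$ is not a root of unity, then $\ln\mu(\theta)\ge2/(\ln3d)^3$ (Voutier (1996)).

**Theorem 4.1 (No finite quotient)** *Suppose $|\det A|>2^{-1/(3N)}$. For every continuous readout and every tame visible $\mathcal S$, the model $\mathcal L$ is not weakly $\mathcal S$-regular. In particular, its quotient is infinite.*

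**Proof** Otherwise, Props. 4.1, 3.5 and 4.2 give an algebraic integer $\theta$ with no conjugate on the unit circle, at most $N$ conjugates outside it, and

$$1<\mu(\theta)\le|\det A|^{-1}<2^{1/(3N)}<\theta_0.$$

By Smyth's bound, its conjugates are closed under inversion. Its degree is therefore between $2$ and $2N$. Voutier's bound and the inequality $(\ln x)^3\le27x/e^3$ give

$$\ln\mu(\theta)\ge\frac2{(\ln6N)^3}\ge\frac{e^3}{81N}>\frac{\ln2}{3N},$$

a contradiction. □

Prop. 3.6 limits how far this theorem can be improved. Let $\theta$ be a nonzero algebraic integer with no conjugate on the unit circle. Let $A^{-1}$ be the real companion matrix of its conjugates outside the circle, and let $D=\{0,b\}$ with $b$ cyclic. For a suitable $\xi$, the number $\langle\xi,A^{-i}b\rangle$ is the sum of the $i$-th powers of those conjugates. This is exponentially close to the integer trace of $\theta^i$, so the recurrence is Pisot, with $|\det A|=1/\mu(\theta)$.

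Taking $\theta=\theta_0^{1/N}$ shows that the bound cannot be lowered below $1/\theta_0$ in any dimension $N$. Moreover, a bound less than one that is independent of $N$ would settle Lehmer's problem for algebraic integers with no conjugate on the unit circle.

### 4.2. One neuron

For $N=1$ the lower limit $1/\theta_0$ is the exact answer. We use the theorem of Feng (2016): if $1<q<2$ is not a Pisot number, then the finite sums $\sum_{t\ge0}\epsilon_tq^t$, with $\epsilon_t\in\{-1,0,1\}$, are dense in $\mathbb R$.

**Theorem 4.2 (Sharp threshold)** *Let $N=1$ and $A=a$. If $|a|>1/\theta_0=0.7548\ldots$, then $\mathcal L$ is not weakly $\mathcal S$-regular for any continuous readout and tame visible $\mathcal S$. For $a=1/\theta_0$ and $D=\{0,1\}$, some continuous readout makes $=_2$ visible and $\mathcal L$ $=_2$-regular.*

**Proof** The second claim follows from Prop. 3.6. For the first, suppose that $\mathcal L$ is weakly $\mathcal S$-regular, and note that $a^2>1/2$.

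Keep only the symbols with the smallest and largest input. Their limit set is an interval containing both extreme points of $K$, so it equals $K$. The conclusion of Prop. 3.1 remains true for this subalphabet. After translation, $D=\{0,b\}$.

The even and odd positions form a 2-splitting with $M=a^2$. Since $V$ is proper, $V=\{0\}$. Corollary 3.1 shows that zero is isolated among the sums $\sum_{t\ge1}\epsilon_tq^t$, where $q\triangleq a^{-2}<2$. By Feng's theorem, $q$ is a Pisot number.

Suppose that $a\notin\mathbb Q(q)$. For each $x\in H_1^n$, take the centred map $\psi_x$ of Prop. 3.3, steering with the odd positions. Its translation part is

$$(x^*+M^{n_0}x)+y,\qquad x^*+M^{n_0}x\in b\,\mathbb Q(q),\quad y\in ab\,\mathbb Q(q).$$

Different values of $x$ thus give different maps. By Prop. 3.4, the points $\psi_x^{-1}(z)\in K$ are $\eta$-separated. This is impossible for large $n$, since $\#H_1^n\to\infty$.

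Hence $\mathbb Q(a)=\mathbb Q(q)$. Every nonidentity embedding of this field sends the algebraic integer $1/|a|$ to a number whose square lies in the open unit disc. So $1/|a|$ is a Pisot number smaller than $\theta_0$, a contradiction. □

### 4.3. Consequences for learning

**Corollary 4.1** *Suppose that the recurrence is thick and not Pisot, or that it satisfies the strict bound of Theorem 4.1 or Theorem 4.2. Let $g$ be continuous, and let $\mathcal S$ be tame and visible.*

1. *Every PDFA fails an exact equivalence query modulo $\mathcal S$.*
2. *Let $\mathcal L_p(u)=g(h_u^{(p)})$, where $h_u^{(p)}\to h_u$ as $p\to\infty$ for each string $u$. Then the number of classes in the quotient of $\mathcal L_p$ tends to infinity.*

**Proof** The first claim is immediate. If the second fails, infinitely many $\mathcal L_p$ have quotients of bounded size. Since $\mathcal S$ has finitely many classes, one PDFA is equivalent to infinitely many of them. When $h_u\in\Omega$, we have $\mathcal L_p(u)=_{\mathcal S}\mathcal L(u)$ for all large $p$. That PDFA therefore witnesses weak regularity of $\mathcal L$, a contradiction. □

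The second claim applies, in particular, when the recurrence is evaluated with increasing arithmetic precision. The corollary does not prevent a learner with sampled equivalence queries from stopping. It shows that the automaton returned cannot be correct on all strings.

## 5. Related Work

The congruence and its learning algorithm are due to Mayr et al. (2023). Carrasco et al. (2024) relate finite quotients to recognizability by PDFA. Neither paper characterizes the weights for which a recurrent model has a finite quotient. Nowak et al. (2026) take an algebraic approach to a complementary question, namely which languages recurrent architectures can recognize.

The closest results concern one neuron and one threshold. Rabin (1963) gives a two-state probabilistic automaton whose cut-point language is regular exactly at rational cut-points. Šíma and Savický (2018) characterize regular cut languages in a real base through quasi-periodic expansions, and show that Pisot bases provide many of them.

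For positive $a$ and inputs $\{0,1\}$, results on universal expansions already exclude regular interior thresholds when $a\ge2^{-1/3}$, or when $a>2^{-1/2}$ and $a^{-2}$ is not Pisot (Erdős and Komornik (1998); Akiyama and Komornik (2013); Feng (2016)). Theorem 4.2 builds on Feng's theorem. It handles the remaining square roots, negative rates, arbitrary inputs and arbitrary tame visible equivalences. Theorems 3.1 and 4.1 do not use these one-dimensional results.

Several tools come from elsewhere. Splitting positions into residue classes appears in Erdős and Komornik (1998). The argument through sums of paths in Prop. 4.1 follows Hare and Sidorov (2015), and its volume argument follows Shmerkin and Solomyak (2006). Prop. 3.6 is a form of the separation property of Garsia (1962) and the finite type condition of Ngai and Wang (2001). Prop. 4.2 is a classical Pisot argument. Lee and Solomyak (2012) connect Meyer sets with Pisot spectra for self-affine tilings, and Konieczny (2023) studies Meyer sets through additive combinatorics. The new step here is to extract a Meyer set from a single finite quotient with an unknown, possibly fractal, class boundary.

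## 6. Conclusions

For thick linear recurrences, the freedom to choose a continuous readout and a tame visible equivalence yields a finite quotient only under a Pisot condition, and that condition is sufficient. When $|\det A|>2^{-1/(3N)}$, no weights satisfy it. The termination guarantee for $\mathcal S$-regular models therefore never applies to such equivalences in this explicit region, however coarse they are.

Three questions remain open. We do not know the optimal determinant bound for $N\ge2$. We have no characterization for recurrences that are not thick. Finally, our proofs use the additive structure of a linear recurrence, and they do not cover LSTMs or Transformers.
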